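# Matching Under Local Metric Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal excess cost of matching $n$ private points to $n$ public points in $\mathbb R^d$ under metric privacy when no server is trusted. Hu, Nguyen, and Rahimian showed that the rate with a trusted server is $\Theta(n\min\{d,\log n\}/\varepsilon)$ and left the local rate open. We prove that an interactive local protocol attains their rate, so their theorem holds without a trusted server. When each individual sends one independent report, as in their local model, we prove that the optimal rate is $\Theta\bigl(n\min\{s,\sqrt{s\log(en/s)}\}/\varepsilon\bigr)$, where $s=\min\{n,d\}$. For $d\ge n$, the previous local guarantee of $O(n^2/\varepsilon)$ thus becomes $\Theta(n^{3/2}/\varepsilon)$ without interaction and $\Theta(n\log n/\varepsilon)$ with it.

## 1 Introduction

Assigning workers to tasks, or confidential observations to reference points, requires information about each individual's location. Metric privacy limits what is revealed by requiring nearby inputs to produce similar output distributions (Chatzikokolakis et al., 2013). Its price is the cost of the released matching above the optimum.

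Hu, Nguyen, and Rahimian (2026), henceforth HNR, proved that this price is $\Theta(n\min\{d,\log n\}/\varepsilon)$. For $d>\log n$, their upper bound uses Gumbel matching, which requires a server that sees every private point. Without such a server, their guarantee is $2n\min\{n,d\}/\varepsilon$. The two bounds differ by as much as a factor of order $n/\log n$, and HNR leave the high-dimensional local rate as an open problem.

We resolve this problem and find that the gap is caused by the lack of interaction. An individual who reports once does not know which public points the others will take, and must spread a privacy budget over all of them. A server that asks adaptive questions can direct that budget to the comparisons that matter.

With $s=\min\{n,d\}$, let
$$
\rho(n,d)=\min\bigl\{s,\sqrt{s\log(en/s)}\bigr\}.
$$
Our contributions are the following.

- We give an interactive local protocol with error $O(n\log n/\varepsilon)$ in every dimension (Theorem 3).
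- We give a noninteractive local mechanism with error $O(n\rho(n,d)/\varepsilon)$ (Theorem 2).
- We prove that every noninteractive local mechanism has error $\Omega(n\rho(n,d)/\varepsilon)$ on some input (Theorem 4).

| Model | HNR | This paper |
|---|---|---|
| Trusted server | $\Theta(n\min\{d,\log n\}/\varepsilon)$ | |
| Interactive local | $O(ns/\varepsilon)$ | $\Theta(n\min\{d,\log n\}/\varepsilon)$ |
| Noninteractive local | $O(ns/\varepsilon)$ | $\Theta(n\rho(n,d)/\varepsilon)$ |

In both local models, the previous lower bound was the trusted-server rate. Appendix A discusses earlier work and the origins of the techniques we use.

## 2 Problem Setup and Privacy Preliminaries

**Matching.** Individual $i\in[n]$ holds $x_i\in\mathbb R^d$, and $Y=(y_j)_{j=1}^n$ is public. Throughout, $n\ge2$, $d\ge1$, and $\varepsilon>0$. Unmarked norms are Euclidean and implied constants are absolute. For a matrix $A$, let $\operatorname{OPT}(A)=\min_{\sigma\in S_n}\sum_iA_{i,\sigma(i)}$. The costs and the error are
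$$
C_{ij}=\|x_i-y_j\|,\qquad \operatorname{err}(\sigma)=\sum_iC_{i,\sigma(i)}-\operatorname{OPT}(C).
$$

**Local metric privacy.** A randomizer $K$ is *$\varepsilon$-private* if $\Pr[K(x)\in A]\le e^{\varepsilon\|x-x'\|}\Pr[K(x')\in A]$ for all $x,x'$ and all events $A$. In a *noninteractive local mechanism*, the individuals independently send $\varepsilon$-private reports $K_{i,Y}(x_i)$, from which the server computes a matching.

In an *interactive local protocol*, the server may question individuals repeatedly. Each answer depends only on that individual's point, their private randomness, and the public transcript. We require the entire transcript to be *$\varepsilon D$-private*: replacing $X=(x_i)$ by $X'$ changes the probability of any event by a factor of at most $e^{\varepsilon D(X,X')}$, where $D(X,X')=\sum_i\|x_i-x_i'\|$. This is the metric version of full interactivity (Joseph et al., 2019). It uses no cryptography, shuffler, or hidden channel.

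**Known results.** We use four facts from HNR.

- **(F1)** If $\widehat\sigma$ is optimal for $C+E$, then $\operatorname{err}(\widehat\sigma)\le\sum_i(\max_jE_{ij}-\min_jE_{ij})$.
- **(F2)** There is a 1-Lipschitz map $f_Y:\mathbb R^d\to\mathbb R^s$ with $\|f_Y(x)-f_Y(y_j)\|=\|x-y_j\|$ for all $x,j$. This map is due to Narayanan and Nelson (2019).
- **(F3)** Some noninteractive local mechanism has expected error at most $2ns/\varepsilon$.
- **(F4)** For some $Y$, every $\varepsilon D$-private matching mechanism has expected error $\Omega(n\min\{d,\log n\}/\varepsilon)$ on some input.

A *standard Laplace* variable has density $e^{-|t|}/2$.

## 3 Matching Mechanisms

### 3.1 Anchored Reports

Private additive noise in $\mathbb R^s$ has length of order at least $s/\varepsilon$, but its component in a given direction can be much smaller. We first construct noise that is small in $n$ prescribed directions at once.

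**Proposition 1.** *Let $v_1,\dots,v_n\in\mathbb R^s$ be unit vectors, with $s\le n$, and let $\eta>0$. There is a random vector $Z$ such that $x\mapsto x+Z$ is $\eta$-private and*
$$
\mathbb E\max_j|\langle Z,v_j\rangle|\le\frac{35\sqrt{s\log(en/s)}}{\eta}.
$$

The law of cosines, applied at a public point near $x$, turns these directional estimates into distance estimates. By (F2), we may assume that all points lie in $\mathbb R^s$. With $\eta=\varepsilon/3$, an individual holding $x$ reports:

1. An anchor $J$, drawn with $\Pr[J=j]\propto\exp(-\eta\|x-y_j\|/2)$.
2. The radius $\widetilde r=\|x-y_J\|+\zeta$, where $\eta\zeta$ is standard Laplace.
3. The point $\widetilde x=x+Z$, where $Z$ comes from Proposition 1 with $v_j=(y_j-y_J)/\|y_j-y_J\|$. If $y_j=y_J$, take any fixed unit vector.

The server estimates this individual's costs by
$$
\widehat c_j=\Bigl(\widetilde r^{\,2}+\|y_j-y_J\|^2-2\langle\widetilde x-y_J,\,y_j-y_J\rangle\Bigr)_+^{1/2}\tag{1}
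$$
and returns an optimal matching for the estimates. If $s\le\log(en/s)$, we use (F3) instead.

**Theorem 2.** *This noninteractive mechanism has $\varepsilon$-private reports, and for all $X,Y$,*
$$
\mathbb E[\operatorname{err}(\widehat\sigma)]\le\frac{900\,n\,\rho(n,d)}{\varepsilon}.
$$

Appendices B.1 and B.2 contain the proofs.

### 3.2 Interactive Matching

With interaction, the server keeps a matrix $U$ of upper estimates of the costs and lowers one entry at a time. It proposes thresholds and asks each individual whether some cost lies below its threshold.

**Thresholds.** Let $N=2n-1$. The dual feasible set and objective of the assignment problem are
$$
\mathcal P(U)=\{(p,q):q_n=0,\ p_i-q_j\le U_{ij}\text{ for all }i,j\}\subset\mathbb R^N,\qquad g(p,q)=\sum_ip_i-\sum_jq_j.
$$
For $\beta>0$, let $\mu$ have density proportional to $e^{\beta g}$ on $\mathcal P(U)$. Writing sd for standard deviation, set
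$$
T_{ij}=\mathbb E_\mu(p_i-q_j)+\tfrac14\operatorname{sd}_\mu(p_i-q_j).\tag{2}
$$
A *cut* replaces one entry $U_{ij}$ by $T_{ij}$.

**Sealed rows.** Let $\Lambda=5\log n$. Individual $i$ draws a *sealed row of precision $\eta$* by privately computing
$$
S_j=C_{ij}+\frac{\xi_0+\xi_j+2\Lambda}{\eta},\qquad j\in[n],
$$
with fresh standard Laplace variables $\xi_0,\dots,\xi_n$. When polled, the individual returns the least $j$ with $S_j\le T_{ij}$, or "none" if there is no such $j$. A row is discarded once it returns an index. As in the sparse vector technique, its privacy cost does not depend on how often it answers "none."

**A phase.** A phase has a budget $b$, uses $\beta=b/(1604\Lambda)$, and keeps a public virtual clock that starts at $0$. Each individual has a public level $a_i$, initially $0$. At the start of the phase, and whenever $a_i$ changes, individual $i$ draws a new sealed row of precision $b2^{-a_i}$. That row expires after $2^{-a_i}$ units of clock time. The server repeats these steps.

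1. Compute $T$ and poll the individuals in order. As soon as some $i$ returns an index $j$, cut $U_{ij}$, increase $a_i$ by one, and restart this step.
2. If everyone answers "none" and $\sum_i2^{a_i}\le401n$, end the phase.
3. Otherwise, advance the clock to the next expiry time. Decrease by one the level of each individual whose row expires, and return to step 1.

**The protocol.** Each individual first publishes $\widetilde C_{ij}=C_{ij}+(2n/\varepsilon)\xi_{ij}$ for all $j$, with independent standard Laplace $\xi_{ij}$. The server sets $B=2n\Lambda/\varepsilon$ and $U_{ij}=\widetilde C_{ij}+B$. It then runs phases $r=0,\dots,R$, where $R=\lceil\log_2n\rceil$, with budgets
$$
b_r=2^{r-R}\varepsilon/60.
$$
If a phase reaches $200n$ cuts, all questioning stops. The output is an optimal matching for $\widehat C_{ij}=\max\{U_{ij},\widetilde C_{ij}-B\}$.

**Theorem 3.** *For all $X,Y$, the protocol ends after $O(n\log n)$ polling passes, its transcript is $\varepsilon D$-private, and*
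$$
\mathbb E[\operatorname{err}(\widehat\sigma)]=O\!\left(\frac{n\log n}{\varepsilon}\right).
$$
*Hence, by (F3) and (F4), the optimal interactive local rate is $\Theta(n\min\{d,\log n\}/\varepsilon)$.*

Two features prevent additional logarithmic factors. First, an inequality for log-concave vectors (Lemma 6) shows that $O(n)$ cuts suffice to halve the error bound, so the phase budgets can form a geometric series. Second, the levels keep each individual within budget even when a few individuals supply most of the cuts. Appendices B.3 and B.4 give the proof.

## 4 A Privacy Lower Bound

No choice of independent reports improves on Theorem 2 by more than a constant factor.

**Theorem 4.** *For all $n,d,\varepsilon$, there is a public dataset $Y$ on which every noninteractive local mechanism has, for some input $X$,*
$$
\mathbb E[\operatorname{err}(\widehat\sigma)]=\Omega\!\left(\frac{n\,\rho(n,d)}{\varepsilon}\right).
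$$

The construction places $k$ groups of public points in orthogonal subspaces, with each group forming an $\ell$-dimensional hypercube. A typical individual finds $\Omega(k)$ groups acceptable. Competition forces that individual into one of them, but their own point does not reveal which. Preferences within the groups are Gaussian with scale $\tau$.

A private report moves the posterior mean of these preferences by at most $\varepsilon\tau^2$, of which about $\varepsilon\tau^2/\sqrt k$ falls in the relevant group. The optimum gains about $\tau\sqrt\ell$ per individual. Taking $\tau$ to be a small multiple of $\sqrt{k\ell}/\varepsilon$ leaves a gap of order $\ell\sqrt k/\varepsilon$ per individual. Appendix B.5 gives the full argument.

## 5 Extensions

**Other metrics and costs.** The privacy and error bounds of the interactive protocol use only that each $C_{ij}$ is a 1-Lipschitz function of $x_i$. After rescaling, the protocol has error $O(Ln\log n/\varepsilon)$ for $L$-Lipschitz costs on any metric space.

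**Squared Euclidean matching.** Subtracting a row constant does not affect the error. The function $\|x-y_j\|^2-\|x-y_1\|^2$ is $2\operatorname{diam}(Y)$-Lipschitz in $x$. The protocol therefore has error $O(n\operatorname{diam}(Y)\log n/\varepsilon)$ for squared costs, which is the order of HNR's guarantee for Gumbel matching.

## 6 Discussion

Independent reports are within a constant factor of a trusted server exactly when $s=O(\log n)$. Beyond that range, interaction is both necessary and sufficient for a local protocol to reach the trusted-server rate.

These results concern worst-case rates. The constants are large, and we have not run experiments. We also do not analyze the time needed to compute (2) or to sample the noise in Proposition 1. The number of rounds needed to reach the trusted-server rate remains open.

## Appendix A: Related Work

### A.1 Private Matching

HNR is the closest work, and we know of no earlier improvement of its local bound. For squared costs, HNR already use directional concentration of the noise to obtain error $O(n\operatorname{diam}(Y)\sqrt{s\log n}/\varepsilon)$. Our anchor, chosen by the exponential mechanism (McSherry and Talwar, 2007), carries that idea to unsquared costs without a dependence on the diameter. Hsu et al. (2014) run an ascending auction under joint differential privacy, and Sealfon (2016) studies matching with private edge weights. Both use privacy notions different from ours.

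### A.2 Interaction

Joseph et al. (2019) and Dagan and Feldman (2020) separate levels of interactivity under local differential privacy. Dobzinski et al. (2014) show that matching with little communication requires interaction. Our lower bound adapts their idea of hiding from each participant which option matters, and uses the triangular instance of Karp et al. (1990). Its posterior-mean estimate plays the role that Fisher information plays in Barnes et al. (2020).

Blikstad et al. (2022) solve matching with $O(n\log n)$ center-of-gravity cuts on the dual program, and our protocol starts from their approach. The exponential weighting and inequality (5) follow Kalai and Vempala (2006). Sealed rows are a form of the sparse vector technique (Dwork and Roth, 2014, Section 3.6). The level rule resembles additive-increase, multiplicative-decrease control (Chiu and Jain, 1989).

### A.3 Geometry of Private Noise

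An expression of the same form as $\rho$ appears in Hardt and Talwar (2010) for a different problem, linear queries on histograms. Dagan and Kur (2022) design noise that avoids a union-bound loss under approximate differential privacy. Farokhi and Sandberg (2019) obtain constrained noise of minimum Fisher information from an eigenvalue equation. We convert such noise into metric-private noise by taking a Lipschitz envelope of its log-density, a device used by Borgs et al. (2018) to extend private algorithms.

## Appendix B: Proofs of Results

Marginals and convolutions of log-concave functions are log-concave. We also use four published facts.

- **(L1)** A real log-concave variable with standard deviation $w>0$ exceeds its mean with probability at least $1/e$, and its density is at most $1/w$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).
- **(L2)** A log-concave density $h$ on $\mathbb R^N$ with mean zero satisfies $h(0)\ge e^{-N}\sup h$ (Fradelizi, 1997).
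- **(L3)** If $Z$ is log-concave, $\mathcal K$ is convex and symmetric, and $\Pr[Z\in\mathcal K]\ge3/4$, then $\Pr[Z\notin t\mathcal K]\le3^{-(t+1)/2}$ for $t\ge1$ (Borell, 1974).
- **(L4)** For bounded open convex $\mathcal K$, let $\lambda(\mathcal K)$ be the minimum of $\int\|\nabla\phi\|^2$ over $\phi\in H_0^1(\mathcal K)$ with $\int\phi^2=1$. There is a unique positive minimizer. It is smooth in $\mathcal K$, tends to zero at the boundary, and satisfies $-\Delta\phi=\lambda(\mathcal K)\phi$. It is also log-concave (Brascamp and Lieb, 1976).

### B.1 Noise for Prescribed Directions

**Lemma 5.** *Let $\mathcal K\subset\mathbb R^s$ be the open unit ball of a norm $\|\cdot\|_{\mathcal K}$. There is a random vector $Z$ such that $x\mapsto x+Z$ is $\eta$-private and $\mathbb E\|Z\|_{\mathcal K}\le8\sqrt{\lambda(\mathcal K)}/\eta$.*

*Proof.* Write $\lambda=\lambda(\mathcal K)$ and $V=-2\log\phi$. By (L4), $V$ is even and convex, tends to infinity at the boundary, and satisfies
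$$
\Delta V=2\lambda+\tfrac12\|\nabla V\|^2.
$$
Set $L=4\sqrt\lambda$ and define, on all of $\mathbb R^s$,
$$
W(z)=\min_{y\in\mathcal K}\{V(y)+L\|z-y\|\}.
$$
The function $W$ is even, convex, and $L$-Lipschitz, and it grows linearly at infinity. Any minimizer $y$ satisfies $V(y)\le V(0)+L\|y\|$, so all minimizers lie in one compact subset of $\mathcal K$.

If $y$ is a minimizer for $z$, then for small $h$,
$$
W(z+h)-W(z)\le V(y+h)-V(y).
$$
Together with convexity, this gives $0\le W(z+h)+W(z-h)-2W(z)\le c_{\mathcal K}\|h\|^2$, uniformly in $z$. Hence $W$ has a Lipschitz gradient. The same comparison gives $\nabla W(z)=\nabla V(y)$ and, almost everywhere,
$$
\Delta W(z)\le\Delta V(y)=2\lambda+\tfrac12\|\nabla W(z)\|^2.
$$

Let $Z_0$ have density proportional to $e^{-W}$. Integration by parts gives $\mathbb E\|\nabla W(Z_0)\|^2=\mathbb E\,\Delta W(Z_0)$, and so $\mathbb E\|\nabla W(Z_0)\|^2\le4\lambda$.

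If $z\notin\mathcal K$, then $y\ne z$, and first-order optimality gives $\|\nabla W(z)\|=\|\nabla V(y)\|=L$. Therefore $\Pr[Z_0\notin\mathcal K]\le4\lambda/L^2=1/4$. By (L3),
$$
\mathbb E\|Z_0\|_{\mathcal K}\le1+\int_1^\infty3^{-(t+1)/2}\,dt<2.
$$
The vector $Z=(L/\eta)Z_0$ has an $\eta$-Lipschitz log-density, and both claims follow. ∎

*Proof of Proposition 1.* Append the $s$ coordinate vectors to the list, which then has at most $2n$ members. The set $\mathcal K=\{z:\max_j|\langle z,v_j\rangle|<1\}$ is now bounded. By Lemma 5 and $8\sqrt{19}<35$, it suffices to show that $\lambda(\mathcal K)\le19s\log(en/s)$.

Put $t=\sqrt{2\log(en/s)}$ and
$$
\chi(u)=\begin{cases}1,&|u|\le t,\\ \cos^4\bigl(\tfrac\pi2(|u|-t)\bigr),&t<|u|<t+1,\\0,&|u|\ge t+1.\end{cases}
$$
Let $\psi=-\log\chi$. Then $\psi''=0$ for $|u|<t$, and $\psi''=\pi^2\sec^2(\frac\pi2(|u|-t))$ for $t<|u|<t+1$. Thus $\chi$ is log-concave, $\psi''$ is nondecreasing in $|u|$, and $\chi\psi''\le\pi^2\mathbf 1_{\{|u|>t\}}$.

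Let $Q$ have density
$$
f(z)\propto e^{-\|z\|^2/2}\prod_j\chi(\langle z,v_j\rangle).
$$
Both $f$ and $\sqrt f$ have Lipschitz gradients and vanish outside $(t+1)\mathcal K$. The identity $\int\Delta f=0$ gives
$$
4\int\|\nabla\sqrt f\|^2=\mathbb E[-\Delta\log f(Q)]=s+\sum_j\mathbb E\,\psi''(\langle Q,v_j\rangle).\tag{3}
$$

The density of $\langle Q,v_j\rangle$ is proportional to $e^{-u^2/2}\chi(u)h_j(u)$, where $h_j$ integrates the remaining factors over $uv_j+v_j^\perp$. The function $h_j$ is even and log-concave, hence nonincreasing in $|u|$. By Chebyshev's association inequality, dropping the weight $h_j$ can only increase the mean of $\psi''$. For a standard Gaussian $G$, we have $\Pr[|G|>t]\le e^{-t^2/2}=s/(en)$, so
$$
\mathbb E\,\psi''(\langle Q,v_j\rangle)\le\frac{\mathbb E(\chi\psi'')(G)}{\mathbb E\chi(G)}\le\frac{\pi^2s/(en)}{1-1/e}\le\frac{6s}n.
$$
The right side of (3) is therefore at most $13s$. Using $\sqrt f$ as a test function in (L4) and rescaling,
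$$
\lambda(\mathcal K)=(t+1)^2\lambda\bigl((t+1)\mathcal K\bigr)\le\tfrac{13}4(1+\sqrt2)^2s\log(en/s)\le19s\log(en/s).\qquad∎
$$

### B.2 Anchored Reports

*Proof of Theorem 2.* By (F3), we may assume that $s>\log(en/s)$. Then $\rho=\sqrt{s\log(en/s)}$ and $\log n\le\log(en/s)+\log s\le2\rho$.

The anchor is $\eta$-private, because its weights and their sum each change by a factor of at most $e^{\eta\|x-x'\|/2}$. For each fixed anchor, the other two reports are $\eta$-private. Composition gives $\varepsilon$-privacy.

For utility, fix an individual and write
$$
c_j=\|x-y_j\|,\qquad\gamma=c_J-\min_jc_j,\qquad H=\max_j|\langle Z,v_j\rangle|,\qquad m=|\zeta|+2H+\gamma.
$$
Since $\Pr[J=j]\le e^{-\eta(c_j-\min_kc_k)/2}$, the entropy of $J$ is at least $\eta\,\mathbb E\gamma/2$. It is also at most $\log n$, so $\mathbb E\gamma\le4\rho/\eta$. By Proposition 1,
$$
\mathbb Em\le(1+70\rho+4\rho)/\eta\le225\rho/\varepsilon.
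$$

The expression in parentheses in (1) equals
$$
c_j^2+2c_J\zeta+\zeta^2-2\langle Z,y_j-y_J\rangle.
$$
Since $c_J\le c_j+\gamma$ and $\|y_j-y_J\|\le2c_j+\gamma$, it differs from $c_j^2$ by at most
$$
2c_j(|\zeta|+2H)+\zeta^2+2\gamma(|\zeta|+H)\le2c_jm+m^2.
$$
It follows that $\widehat c_j\le c_j+m$. Also $\widehat c_j\ge c_j-3m$. This is trivial if $c_j\le3m$, and otherwise follows from $c_j^2-2c_jm-m^2\ge(c_j-3m)^2$. The errors in this row thus have range at most $4m$, and (F1) completes the proof. ∎

### B.3 Progress of the Cuts

The next lemma controls all pairwise differences of $N$ coordinates with a probability that is only exponentially small in $N$.

**Lemma 6.** *Let $W=(W_1,\dots,W_N)$ have a log-concave density and mean zero. Set $W_0=0$ and $w_{uv}=\operatorname{sd}(W_u-W_v)$. Then*
$$
\Pr\bigl[|W_u-W_v|\le w_{uv}/4\text{ for all }0\le u<v\le N\bigr]\ge e^{-7N}.
$$

*Proof.* Identify $\mathbb R^N$ with the vectors $(z_0,\dots,z_N)$ having $z_0=0$. Let $\mathcal B$ be the symmetric convex body defined by $|z_u-z_v|\le w_{uv}/4$ for all $u,v$.

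Take a minimum spanning tree of the complete graph on $\{0,\dots,N\}$ with weights $w$. Give each pair the scale $\ell(uv)=\lceil\log_2w_{uv}\rceil$, and put $\delta_\ell=2^\ell/16$. Orient the tree edges, and write $z_e$ for the difference of $z$ across $e$. Define the lattice
$$
\mathcal L=\{z:z_e\in\delta_{\ell(e)}\mathbb Z\text{ for every tree edge }e\}.
$$

We round an arbitrary $z$ to a point $z'\in\mathcal L$, treating the scales in increasing order. At scale $\ell$, contract all tree edges of smaller scale. The tree edges of scale $\ell$ form a forest on the resulting components. Root this forest and move outward from the roots. Add a constant in $[0,\delta_\ell)$ to all coordinates of each nonroot component, so that the difference across its parent edge lies in $\delta_\ell\mathbb Z$. This preserves the differences across edges treated earlier. At the end, subtract a common constant to restore $z'_0=0$.

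The tree path from $u$ to $v$ uses only edges of weight at most $w_{uv}$. So at all scales above $\ell(uv)$, the vertices $u$ and $v$ move together. Their difference therefore changes in total by less than
$$
\sum_{\ell\le\ell(uv)}\delta_\ell=2\delta_{\ell(uv)}<w_{uv}/4.\tag{4}
$$
In particular, $z\in z'+\mathcal B$.

Each tree edge has $\mathbb E|W_e|\le16\delta_{\ell(e)}$. By Markov's inequality, $\sum_e|W_e|/\delta_{\ell(e)}\le32N$ with probability at least $1/2$. In that case, (4) shows that the rounded point $W'$ is specified by an integer vector $(W'_e/\delta_{\ell(e)})_e$ of $\ell_1$-norm at most $34N$. There are at most $2^N\binom{35N}{N}\le(70e)^N$ such vectors. Hence $h(z)=\Pr[W\in z+\mathcal B]$ satisfies
$$
\sup h\ge\tfrac12(70e)^{-N}\ge e^{-6N}.
$$
Finally, $h$ is proportional to the density of $W$ plus an independent uniform point of $\mathcal B$. That density is log-concave with mean zero, so (L2) gives $h(0)\ge e^{-7N}$. ∎

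For a matrix $A$, let $F_\beta(A)=\int_{\mathcal P(A)}e^{\beta g}$. Linear programming duality gives $\max_{\mathcal P(A)}g=\operatorname{OPT}(A)$. The slacks $A_{ij}-p_i+q_j$ are nonnegative, determine $(p,q)$, and sum to $\sum_{i,j}A_{ij}-ng$. Thus $g$ decreases linearly at infinity on $\mathcal P(A)$. Since $\mathcal P(A)$ has nonempty interior, $0<F_\beta(A)<\infty$.

The quantity $F_\beta(A)$ is nondecreasing in each entry of $A$. Adding $\nu_i$ to each row $i$ translates $\mathcal P(A)$ and multiplies $F_\beta(A)$ by $e^{\beta\sum_i\nu_i}$. We measure progress by
$$
\Phi_\beta(U)=\log\frac{F_\beta(U)}{F_\beta(C)},
$$
which is nonnegative whenever $U\ge C$ entrywise.

**Lemma 7.** *Let $T$ be computed from $U$ and $\beta$ by (2).*

*(a) Every cut lowers its entry of $U$ and decreases $\Phi_\beta(U)$ by at least $\log(10/9)$.*

*(b) Suppose that $T_{ij}\le C_{ij}+\nu_i$ for all $i,j$, where $\sum_i\nu_i\le n/\beta$. Then*
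$$
\operatorname{OPT}(U)-\operatorname{OPT}(C)\le3n/\beta\qquad\text{and}\qquad\Phi_{2\beta}(U)\le20n.
$$

*Proof.* By (L1), $\mu\{p_i-q_j>T_{ij}\}\ge1/e-1/4>1/10$. So $T_{ij}<U_{ij}$, and the cut removes at least a tenth of $F_\beta(U)$. This proves (a).

For (b), put $I_\beta(A)=e^{-\beta\operatorname{OPT}(A)}F_\beta(A)$, which is nonincreasing in $\beta$. If $z^\star$ maximizes $g$ on $\mathcal P(A)$, then
$$
\beta^NI_\beta(A)=\int_{\beta(\mathcal P(A)-z^\star)}e^g.
$$
This is nondecreasing in $\beta$, since $\mathcal P(A)-z^\star$ is convex and contains the origin. Taking the logarithmic derivative with $A=U$ gives
$$
\mathbb E_\mu g\ge\operatorname{OPT}(U)-N/\beta.\tag{5}
$$
By hypothesis, $(\mathbb E_\mu p-\nu,\mathbb E_\mu q)\in\mathcal P(C)$, so $\operatorname{OPT}(C)\ge\mathbb E_\mu g-n/\beta$. With (5), this proves the first claim.

Apply Lemma 6 to the centered vector $(p,q)$, with $q_n$ in the role of $W_0$. It gives $\mu(\mathcal P(T))\ge e^{-7N}$. Therefore
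$$
e^nF_\beta(C)\ge F_\beta(T)\ge e^{-7N}F_\beta(U),
$$
that is, $\Phi_\beta(U)\le7N+n$. Since $I_{2\beta}(U)\le I_\beta(U)$ and $I_{2\beta}(C)\ge2^{-N}I_\beta(C)$,
$$
\Phi_{2\beta}(U)\le\Phi_\beta(U)+N\log2+\beta\bigl(\operatorname{OPT}(U)-\operatorname{OPT}(C)\bigr)\le15n+2n+3n.\qquad∎
$$

### B.4 Interactive Matching

**Lemma 8.** *For every sequence of answers, a phase with budget $b$ draws at most $401n$ sealed rows, and the precisions of any one individual's rows sum to at most $5b$.*

*Proof.* Consider the phase up to the first step, if any, that would move the clock to time $1$ or later. No level-zero row has expired, so all levels are nonnegative. Each individual therefore has no more expiries than cuts, and at most $n+2\cdot200n=401n$ rows have been drawn.

Suppose such a step occurs. The clock advances only while $\sum_i2^{a_i}>401n$, so
$$
\int_0^1\sum_i2^{a_i(t)}\,dt>401n.
$$
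But a row of level $a$ lives for time at most $2^{-a}$ and contributes at most $1$ to this integral, a contradiction. So the clock stays below $1$, and the first claim follows.

Now fix an individual and divide that individual's rows into three classes.

- Expired rows have disjoint lifetimes in $[0,1)$. Each has precision $b$ times its lifetime, so their precisions sum to at most $b$.
- Unexpired rows that are the last of their level have total precision at most $\sum_{a\ge0}b2^{-a}=2b$.
- Any other row, of level $a$ say, ends in a cut, after which the individual eventually returns to level $a$. The first such return is caused by the expiry of a row of level $a+1$, which has half the precision. This correspondence is injective, so these precisions sum to at most $2b$. ∎

*Proof of Theorem 3.* Every polling pass either ends a phase or causes a new row to be drawn. Lemma 8 therefore bounds the number of passes by $O(n\log n)$.

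*Privacy.* Write $D_i=\|x_i-x_i'\|$, so that $|C_{ij}-C'_{ij}|\le D_i$. The density of $\widetilde C$ changes by a factor of at most $e^{\varepsilon D(X,X')/2}$.

Fix $\widetilde C$ and a complete sequence of answers. These determine all thresholds and precisions, and which row gives each answer. The conditional probability of the sequence is the product, over sealed rows, of the probability that the row gives its prescribed answers.

Consider one row of individual $i$, with precision $\eta$. Its answers impose only lower bounds on the $S_j$, except for at most one index $j^\star$, for which $S_{j^\star}$ must lie in an interval. Translate the noise by
$$
\xi_0\mapsto\xi_0+\eta D_i,\qquad\xi_{j^\star}\mapsto\xi_{j^\star}+\eta(C_{ij^\star}-C'_{ij^\star}-D_i),
$$
omitting the second shift if no index is returned. Under $X'$, the translated row has $S'_j\ge S_j$ for all $j$ and $S'_{j^\star}=S_{j^\star}$, so it gives the same answers.

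The translation has $\ell_1$-length at most $3\eta D_i$. The row's probability under $X$ is thus at most $e^{3\eta D_i}$ times its probability under $X'$. By Lemma 8, individual $i$ contributes a total exponent of at most $15D_i\sum_rb_r\le\varepsilon D_i/2$. Together with the release of $\widetilde C$, this proves $\varepsilon D$-privacy.

*Utility when the noise is small.* Let $\mathcal G$ be the event that every standard Laplace variable drawn has absolute value at most $\Lambda$. On $\mathcal G$, the initial matrix satisfies $C_{ij}\le U_{ij}\le C_{ij}+2B$, and every sealed row satisfies
$$
C_{ij}\le S_j\le C_{ij}+4\Lambda/\eta.
$$
A cut has $T_{ij}\ge S_j\ge C_{ij}$, so $U\ge C$ throughout.

We show by induction that phase $r$ starts with $\Phi_{\beta_r}(U)\le20n$, where $\beta_r=b_r/(1604\Lambda)$. Initially, $\Phi_{\beta_0}(U)\le2n\beta_0B\le n$, because $b_0\le\varepsilon/(60n)$.

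Given the bound at the start of phase $r$, Lemma 7(a) and $\Phi_{\beta_r}\ge0$ limit the phase to $20n/\log(10/9)<200n$ cuts. The phase therefore ends at step 2. At that point everyone has answered "none," so $T_{ij}\le C_{ij}+\nu_i$, where
$$
\nu_i=\frac{4\Lambda2^{a_i}}{b_r},\qquad\sum_i\nu_i\le\frac{1604\Lambda n}{b_r}=\frac n{\beta_r}.
$$
Since $\beta_{r+1}=2\beta_r$, Lemma 7(b) completes the induction.

On $\mathcal G$, we have $U_{ij}\ge C_{ij}\ge\widetilde C_{ij}-B$, so $\widehat C=U$. Applying Lemma 7(b) to the last phase gives
$$
\operatorname{err}(\widehat\sigma)\le\operatorname{OPT}(U)-\operatorname{OPT}(C)\le3n/\beta_R=O(n\log n/\varepsilon).
$$

*Utility otherwise.* By Lemma 8, the protocol always draws $O(n^3)$ Laplace variables. Hence $\Pr[\mathcal G^c]=O(n^3e^{-\Lambda})=O(n^{-2})$.

Cuts only lower $U$, so $|\widehat C_{ij}-\widetilde C_{ij}|\le B$ always. With $E=\max_{i,j}|\widetilde C_{ij}-C_{ij}|$, (F1) gives
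$$
\operatorname{err}(\widehat\sigma)\le2n(B+E)\le4nB+2n(E-B)_+.
$$
Moreover, $\mathbb E(E-B)_+\le n^2(2n/\varepsilon)e^{-\Lambda}=2/(n^2\varepsilon)$. The event $\mathcal G^c$ thus contributes only $O(\log n/\varepsilon)$ to the expected error. ∎

### B.5 Privacy Lower Bound

**Lemma 9.** *If $\theta\sim\mathcal N(0,\tau^2I)$ and $K$ is $\varepsilon$-private, then $\|\mathbb E[\theta\mid K(\theta)]\|\le\varepsilon\tau^2$ almost surely.*

*Proof.* For an event $A$, let $q(z)=\Pr[K(z)\in A]$. Privacy implies that $q$ is Lipschitz, with $\|\nabla q\|\le\varepsilon q$ almost everywhere. For a unit vector $v$, Gaussian integration by parts gives
$$
\mathbb E\bigl[\langle\theta,v\rangle\mathbf 1_{\{K(\theta)\in A\}}\bigr]=\tau^2\,\mathbb E\langle\nabla q(\theta),v\rangle\le\varepsilon\tau^2\Pr[K(\theta)\in A].
$$
Since $A$ is arbitrary, $\langle\mathbb E[\theta\mid K(\theta)],v\rangle\le\varepsilon\tau^2$ almost surely. Apply this to a countable dense set of unit vectors. ∎

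*Proof of Theorem 4.* For $d=1$, the claim follows from (F4). Otherwise $s\ge2$, and we set
$$
\ell=\min\{s-1,\lfloor\log_2(2n/s)\rfloor\},\qquad k=\Bigl\lfloor\frac s{\ell+1}\Bigr\rfloor,\qquad m=2^\ell\Bigl\lfloor\frac n{k2^\ell}\Bigr\rfloor,\qquad n_0=km.
$$
Then $k,\ell\ge1$, $k(\ell+1)\le d$, and $k2^\ell\le n$, so $n/2\le n_0\le n$. Also $k\ge s/(4\ell)$ and $\ell\ge\frac12\min\{s,\log(en/s)\}$, which give
$$
\ell\sqrt k\ge\frac{\rho(n,d)}{2\sqrt2}.\tag{6}
$$

It suffices to construct a hard instance with $n_0$ points per side. Indeed, pad both sides with $n-n_0$ points at the origin. In a matching of the padded instance, take the original private and public points whose partners are padding points, and pair them with each other arbitrarily. By the triangle inequality, this post-processing does not increase the cost. Padding does not increase the optimum either. A mechanism for the padded instance thus yields one for the original instance with no larger error.

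*Construction.* Work in $\mathbb R^k\times(\mathbb R^\ell)^k$. For $g\in[k]$ and $b\in\{\pm1\}^\ell$, define the unit vector
$$
u_{g,b}=\frac1{\sqrt2}\bigl(e_g;\,0,\dots,0,b/\sqrt\ell,0,\dots,0\bigr),
$$
with $b/\sqrt\ell$ in block $g$. Group $g$ of the public dataset contains $m/2^\ell$ copies of each point $Ru_{g,b}$, for a large radius $R$ chosen below.

Divide the individuals into $k$ cohorts of size $m$, and let $t(i)$ be the cohort of $i$. Set
$$
\tau=\frac{\sqrt{k\ell}}{20\varepsilon},\qquad M=n_0\varepsilon\tau^2.
$$
Draw a uniform permutation $\omega$ of $[k]$, and let $A_t=\{\omega(1),\dots,\omega(t)\}$. Independently for each $i$, draw $\theta_i=(\theta_{i,1},\dots,\theta_{i,k})\sim\mathcal N(0,\tau^2I_{k\ell})$, and put
$$
x_i=(M\mathbf 1_{A_{t(i)}};\,\theta_i).
$$

If $\sigma$ sends $i$ to a copy of $Ru_{g_i,b_i}$, define its score by
$$
Q(\sigma)=\sqrt2\sum_i\langle x_i,u_{g_i,b_i}\rangle=M\,\#\{i:g_i\in A_{t(i)}\}+\frac1{\sqrt\ell}\sum_i\langle\theta_{i,g_i},b_i\rangle.
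$$
Every unit vector $u$ satisfies $0\le\|x-Ru\|-R+\langle x,u\rangle\le\|x\|^2/(2R)$. Consequently,
$$
\operatorname{err}(\widehat\sigma)\ge\frac{\max_\sigma Q(\sigma)-Q(\widehat\sigma)}{\sqrt2}-\sum_i\frac{\|x_i\|^2}{2R}.\tag{7}
$$

*Score of the optimum.* Send cohort $t$ to group $\omega(t)$. Split the cohort into batches of size $2^\ell$, and give each batch one copy of the hypercube. For each value of $\operatorname{sign}(\theta_{i,\omega(t)})$ that occurs in a batch, match the first individual with that value to that vertex. Match the rest in index order.

In expectation, at least a $1-1/e$ fraction of individuals receive their own sign vector. The matching depends only on $\omega$ and the signs. Conditional on these, each such individual contributes $\tau\sqrt{2\ell/\pi}$ in expectation to the last term of $Q$, and every other individual contributes at least $-\tau\sqrt{2\ell/\pi}$. Hence
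$$
\mathbb E\max_\sigma Q(\sigma)\ge Mn_0+(1-2/e)\,n_0\tau\sqrt{2\ell/\pi}\ge Mn_0+\frac{n_0\tau\sqrt\ell}5.\tag{8}
$$

*Score of a local mechanism.* Let $\bar\theta_i=\mathbb E[\theta_i\mid A_{t(i)},K_{i,Y}(x_i)]$. Lemma 9, applied for each value of $A_{t(i)}$, gives $\|\bar\theta_i\|\le\varepsilon\tau^2$.

Given $\omega$, the pairs $(\theta_i,K_{i,Y}(x_i))$ are independent, and the law of the $i$th pair depends only on $A_{t(i)}$. This is where noninteractivity is used, and it has two consequences. First, $\bar\theta_i$ is also the conditional mean of $\theta_i$ given $\omega$, all reports, and the server's randomness. Second, for $t=t(i)$, the index $\omega(t)$ is uniform on $A_t$ given $A_t$ and the $i$th report. By Cauchy–Schwarz,
$$
\mathbb E\|\bar\theta_{i,\omega(t)}\|=\mathbb E\,\frac1t\sum_{g\in A_t}\|\bar\theta_{i,g}\|\le\frac{\varepsilon\tau^2}{\sqrt t}.
$$

Condition on $\omega$, all reports, and the server's randomness, which fixes $\widehat\sigma$. There are two cases.

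- If some $g_i\notin A_{t(i)}$, the conditional expected score is at most $M(n_0-1)+n_0\varepsilon\tau^2=Mn_0$.
- Otherwise, cohort $1$ fills group $\omega(1)$, and inductively cohort $t$ fills group $\omega(t)$. The conditional expected score is then at most $Mn_0+\sum_i\|\bar\theta_{i,\omega(t(i))}\|$.

The second bound covers both cases. Taking expectations,
$$
\mathbb EQ(\widehat\sigma)\le Mn_0+m\varepsilon\tau^2\sum_{t=1}^kt^{-1/2}\le Mn_0+2m\sqrt k\,\varepsilon\tau^2=Mn_0+\frac{n_0\tau\sqrt\ell}{10}.\tag{9}
$$

Combining (6)–(9) gives
$$
\mathbb E[\operatorname{err}(\widehat\sigma)]\ge\frac{n\rho(n,d)}{1600\,\varepsilon}-\frac1{2R}\sum_i\mathbb E\|x_i\|^2.
$$
The law of $X$ depends on neither $R$ nor the mechanism. We can therefore fix $R$ so that the right side is at least $n\rho(n,d)/(2000\varepsilon)$ for every mechanism. For each mechanism, some input $X$ has expected error at least this large. ∎
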